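# Exact Complexity of Bilevel Linear and Quadratic Programs in Fixed Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ketkov and Prokopyev proved that several classes of bilevel programs remain NP-hard when the number of follower variables or follower constraints is fixed, and asked for their exact complexity. We answer this question for a linear leader objective and lower the dimensions needed for hardness. First, pessimistic bilevel linear programs are strongly NP-complete with two follower variables and polynomially solvable with one. Second, a nonconvex quadratic follower leads to three complexity classes. The problem is $\exists\mathbb R$-complete with three follower variables, $\Sigma_2^p$-complete with one follower constraint, and NP-complete with two of each. It is polynomially solvable if both dimensions are fixed and one of them equals one. Finally, with a convex quadratic follower and one budget constraint, the problem is strongly NP-complete even if the Hessian is arbitrarily close to the identity. In contrast, it is polynomially solvable if the Hessian is given as a nonnegative diagonal matrix plus a positive semidefinite matrix of fixed rank. The quadratic results hold for both the optimistic and the pessimistic version, and their hardness proofs use no coupling constraints.

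## 1 Introduction

An NP-hardness result for a problem of fixed dimension leaves two questions unanswered. One is the smallest dimension at which hardness appears. The other is whether the problem belongs to NP, which it must if it is to have an efficiently computable mixed-integer linear reformulation.

We address both questions for *bilevel optimization*, where the decision of a *leader* determines the feasible set of a *follower*. If the follower has several optimal responses, the *optimistic* version lets the leader choose among them. The *pessimistic* version requires the leader to be prepared for all of them. Leader constraints that involve the response are called *coupling constraints*.

### 1.1 Bilevel Linear Programs

We adopt the model of Ketkov and Prokopyev [13]. A *bilevel linear program* with rational data has the form

$$
[\mathbf{BLP}]:\qquad \min_{x\ge0}\ \bigl\{c_l^\top x+d_l^\top y:\ A_lx+G_ly\le h_l,\ \ y\in R(x)\bigr\},
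$$

where $z_f(y)=d_f^\top y$ and

$$
Y(x):=\{y\ge0:\ A_fx+G_fy\le h_f\},\qquad R(x):=\operatorname{argmin}\{z_f(y):y\in Y(x)\}.
$$

The leader has $n_l$ variables and $m_l$ constraints, and the follower has $n_f$ variables and $m_f$ constraints. Nonnegativity constraints are not counted.

Problem [BLP] is strongly NP-hard [11] and belongs to NP [3]. It stays NP-complete for $n_l=1$ [22]. The optimistic version is polynomially solvable for fixed $n_f$ [5], and both versions are for fixed $m_f$ [13]. Buchheim and Duer [4] refine these positive results in terms of parameterized complexity.

The central hardness result of [13] is that the pessimistic version is strongly NP-complete for fixed $n_f$. Its proof uses three free follower variables, which gives $n_f=6$. We locate the transition exactly:

- For $n_f=1$, the pessimistic problem is polynomially solvable (Theorem 1).
- For every fixed $n_f\ge2$, it is strongly NP-complete (Theorem 2).

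### 1.2 Bilevel Quadratic Programs

We write [**BQP**] for the problem obtained from [BLP] by taking

$$
z_f(y)=\tfrac12y^\top Q_fy+d_f^\top y
$$

with a symmetric matrix $Q_f$. The leader's objective is linear throughout, as in all hardness results of [13].

It is shown in [13] that the pessimistic problem is NP-hard for $Q_f\succeq0$ and $m_f=5$. It is also shown that the optimistic problem is NP-hard for indefinite $Q_f$ with $n_f=4$, $m_f=7$ and a coupling constraint. Two questions are left open there: matching upper bounds for all quadratic cases, and the complexity of the optimistic convex problem with fixed $m_f$.

| Follower objective | Fixed | Status in [13] (optimistic / pessimistic) | This note |
|---|---|---|---|
| linear | $n_f$ | P / NP-complete for $n_f\ge6$ | pessimistic: **NP-complete for $n_f\ge2$** (Thm. 2) |
| linear | $m_f$ | P / P | **P** also for convex $Q_f$ of the form diagonal plus fixed rank (Thm. 3) |
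| convex | $n_f$ | P / NP-hard | pessimistic: **NP-complete for $n_f\ge2$** (Thms. 2, 3) |
| convex | $m_f$ | open / NP-hard for $m_f\ge5$ | **NP-complete for $m_f\ge1$** (Thm. 7) |
| nonconvex | $n_f$ | NP-hard / NP-hard | **$\exists\mathbb R$-complete for $n_f\ge3$** (Thm. 5) |
| nonconvex | $m_f$ | NP-hard / NP-hard | **$\Sigma_2^p$-complete for $m_f\ge1$** (Thm. 8) |
| nonconvex | both | NP-hard for $n_f\ge4$, $m_f\ge7$ / not treated | **P if $\min\{n_f,m_f\}=1$, otherwise NP-complete** (Thm. 6) |

*Table 1. The last column applies to both versions unless stated otherwise. All cases with $n_f=1$ are in P.*

Our main results for [BQP] are the following.

- With a nonconvex follower, three follower variables make the problem complete for the existential theory of the reals, and one follower constraint makes it complete for $\Sigma_2^p$. The corresponding NP lower bounds of [13] are therefore not tight, unless these classes equal NP.
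- With both follower dimensions fixed, the problem is in NP, and we classify every pair $(n_f,m_f)$.
- With a convex follower, the problem is strongly NP-complete for $n_l=m_l=m_f=1$ and $\|Q_f-I\|\le\varepsilon$, for every fixed $\varepsilon>0$. For $Q_f=I$ and fixed $m_f$ it is polynomially solvable.

The work closest to the last result concerns regularization paths. One-parameter convex quadratic programs can have exponentially long solution paths [10, 15]. Sharma [20] recently built on the design of [15] to prove that choosing the Lasso parameter by validation is hard. Since the Lasso can be written with one budget constraint, we do not claim that hardness along such a path is new in itself. The point of Theorem 7 is that it persists for a follower whose condition number is arbitrarily close to one.

Section 2 fixes the decision problems and treats [BLP]. Section 3.1 gives algorithms and upper bounds for [BQP]. Sections 3.2 and 3.3 give the matching lower bounds, and Section 4 lists what remains open.

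**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $[\cdot]_+$ for the componentwise positive part. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the satisfiability, over the reals, of a Boolean combination of polynomial inequalities [18]. Additive constants in $z_f$ are ignored.

## 2 Complexity of Bilevel Linear Programs

### 2.1 Problem Definition and Threshold Reformulation

The definitions here apply to both [BLP] and [BQP]. Let $\tilde X$ be the set of $x\ge0$ satisfying those leader constraints that do not involve $y$. As in [13], instances are promised to satisfy the following assumption.

**A1.** The set $\tilde X$ and all sets $Y(x)$ with $x\in\tilde X$ are nonempty and bounded.

In particular, $m_f\ge1$. For a rational threshold $\theta$, let

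$$
\Omega:=\{(x,y):\ x\ge0,\ A_lx+G_ly\le h_l,\ c_l^\top x+d_l^\top y\le\theta\}.
$$

An *optimistic witness* is a pair $(x,y)\in\Omega$ with $y\in R(x)$. A *pessimistic witness* must in addition satisfy $\{x\}\times R(x)\subseteq\Omega$. All complexity statements refer to deciding whether a witness exists.

Hardness for given $n_f$ and $m_f$ extends to larger values, because a follower variable can be replaced by a sum of nonnegative variables and a constraint can be repeated.

### 2.2 Polynomial-Time Solvability

The case of one follower variable is easy even for a quadratic objective.

**Theorem 1.** *Under A1, both versions of [BQP], and hence of [BLP], are polynomially solvable for $n_f=1$.*

*Proof.* The set $Y(x)$ is an interval. Its left endpoint is a maximum of at most $m_f+1$ affine functions of $x$, and its right endpoint is a minimum of at most $m_f$. Enumerate the two functions $L,U$ that attain these endpoints, and impose the corresponding linear inequalities on $x$.

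If $Q_f=0$, then $R(x)$ is $\{L\}$, $\{U\}$ or $[L,U]$, according to the sign of $d_f$. Otherwise, let $y_0=-d_f/Q_f$. Then $R(x)$ consists of the points of $[L,U]$ nearest to $y_0$ if $Q_f>0$, and farthest from $y_0$ if $Q_f<0$. Enumerating the signs of $L-y_0$, $U-y_0$ and $L+U-2y_0$ identifies $R(x)$ as one of $\{L\}$, $\{U\}$, $\{y_0\}$ and $\{L,U\}$.

Since $\Omega$ is convex, a pessimistic requirement on $[L,U]$ need only be imposed at the endpoints. Each of the $O(m_f^2)$ cases thus reduces to at most two systems of weak and strict linear inequalities. ∎

### 2.3 NP-Hardness Result

As in [13], we use coupling constraints to enforce $\min\{x_k,1-x_k\}\le0$. We replace the dualized moment system used there by a polygon whose sides are shifted tangents of a parabola.

**Lemma 1.** *For $x\in[0,1]^n$, let*

$$
Y(x)=\bigl\{y\in[0,n]\times[0,n^2]:\ 2ky_1-y_2-k^2\le\min\{x_k,1-x_k\}\quad\forall k\in[n]\bigr\}.
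$$

*Then $\max_{y\in Y(x)}(2ky_1-y_2-k^2)=\min\{x_k,1-x_k\}$ for every $k\in[n]$.*

*Proof.* Let $\mu=\min\{x_k,1-x_k\}\in[0,\frac12]$. At $y=(k,k^2-\mu)$, the left-hand side of constraint $j$ is $\mu-(j-k)^2$. This equals $\mu$ for $j=k$ and is negative otherwise. Hence $y$ is feasible and attains the upper bound $\mu$. ∎

**Theorem 2.** *Under A1, the pessimistic version of [BLP] is strongly NP-complete for every fixed $n_f\ge2$.*

*Proof.* Membership in NP is a special case of Theorem 3(i) below. For hardness, we reduce from the independent set problem [9]. Given a graph on $[n]$, the leader minimizes $-\mathbf 1^\top x$ over $x\in[0,1]^n$, subject to $x_i+x_j\le1$ for every edge and to the coupling constraints $2ky_1-y_2\le k^2$ for $k\in[n]$.

The follower has $d_f=0$ and the feasible set of Lemma 1, with each minimum written as two inequalities. Then A1 holds and $R(x)=Y(x)$. By Lemma 1, the coupling constraints hold on all of $R(x)$ if and only if $x$ is binary. The optimal value is therefore minus the independence number, and all data are polynomially bounded integers. ∎

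## 3 Complexity of Bilevel Quadratic Programs

### 3.1 Polynomial-Time Solvability and Upper Bounds

We begin with convex followers. Part (i) below adapts the certificate of Buchheim [3]. Part (ii) extends, and uses, Theorem 2 of [13], which states that under A1 the pessimistic version of [BLP] is polynomially solvable for fixed $m_f$.

**Theorem 3.** *Under A1, the following hold for both versions of [BQP].*

(i) *If $Q_f\succeq0$, the problem is in NP.*

(ii) *Suppose that $Q_f=\Delta+V^\top V$, where a diagonal matrix $\Delta\succeq0$ and a matrix $V\in\mathbb Q^{r\times n_f}$ are given. For fixed $m_f$ and $r$, the problem is polynomially solvable.*

*Proof.* A point $\bar y\in Y(x)$ is optimal if and only if there is $\lambda\ge0$ with

$$
\nu:=Q_f\bar y+d_f+G_f^\top\lambda\ge0,\qquad \bar y_i\nu_i=0\ \ \forall i,\qquad \lambda_j(h_f-A_fx-G_f\bar y)_j=0\ \ \forall j.
$$

A *pattern* selects one vanishing factor in each product. It defines a polyhedron $K$ of triples $(x,\bar y,\lambda)$ with $x\in\tilde X$ and $\bar y\in R(x)$. For any such triple, the description of solution sets in [16] gives

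$$
R(x)=\{y\in Y(x):\ Q_fy=Q_f\bar y,\ \ d_f^\top y=d_f^\top\bar y\}. \tag{1}
$$

(i) In the optimistic version, guess a pattern and solve a linear program.

In the pessimistic version, consider also each inequality $a^\top x+g^\top y\le h$ of $\Omega$. Maximizing $g^\top y$ over (1), written in inequality form, is a linear program whose dual feasible set does not depend on $(x,\bar y)$. By duality, the inequality holds on $R(x)$ if and only if some dual vertex has objective value at most $h-a^\top x$. Guess such a vertex for each inequality. The remaining conditions are linear in $(x,\bar y,\lambda)$.

(ii) Let $\mu=V\bar y$ and $\pi=d_f+G_f^\top\lambda+V^\top\mu$, so that $\nu=\Delta\bar y+\pi$. If $\pi_i>0$, then $\nu_i>0$ and hence $\bar y_i=0$. If $\pi_i\le0$, then $\nu_i=0$, since otherwise $\bar y_i=0$ and $0<\nu_i=\pi_i$.

The signs of $\pi$ and $\lambda$ therefore determine a valid pattern. These are affine functions of $(\lambda,\mu)\in\mathbb R^{m_f+r}$, so their sign vectors can be listed in polynomial time [6]. This settles the optimistic version.

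For the pessimistic version, note that $Q_f(y-\bar y)=0$ is equivalent to $\Delta(y-\bar y)=0$ and $V(y-\bar y)=0$. Thus (1) fixes $y_i=\bar y_i$ whenever $\Delta_{ii}>0$, and imposes $m_f$ inequalities and $r+1$ equations on the other variables. Each listed pattern yields a pessimistic [BLP] with leader variables $(x,\bar y,\lambda)\in K$, a zero follower objective and $m_f+2r+2$ follower constraints.

It remains to ensure A1 for these instances. Every recession direction of $K$ has zero $(x,\bar y)$-part. We may therefore bound $\lambda$ by a number of polynomial encoding length that exceeds all vertex coordinates of $K$, without changing the projection onto $(x,\bar y)$. We discard instances with an empty leader set and apply [13, Theorem 2] to the rest. ∎

Now let $Q_f$ be arbitrary. Write all constraints of $Y(x)$, including nonnegativity, as $Gy\le h(x)$. For a set $B$ of rows, define

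$$
S_B(x):=\{y:\ G_By=h_B(x),\ \ \nabla z_f(y)\text{ lies in the row space of }G_B\}.
$$

The function $z_f$ is constant on $S_B(x)$, because $z_f(y)-z_f(y')=\frac12(\nabla z_f(y)+\nabla z_f(y'))^\top(y-y')$.

Let $\mathcal B$ be the collection of sets $B$ such that $G_B$ has full row rank and $Q_f$ is positive definite on $\ker G_B$. For $B\in\mathcal B$, the set $S_B(x)$ is a single point $v_B(x)$, which is affine in $x$. Membership in $\mathcal B$ and the map $v_B$ are computable in polynomial time. The next lemma is a variant of a standard argument in quadratic programming; compare [23].

**Lemma 2.** *For $x\in\tilde X$, every extreme point of $\operatorname{conv}R(x)$ equals $v_B(x)$ for some $B\in\mathcal B$.*

*Proof.* Such a point $y$ lies in $R(x)$. Let $B$ be a maximal linearly independent set of rows active at $y$. Then $y$ is a local minimizer of $z_f$ on $y+\ker G_B$. Hence $y\in S_B(x)$, and $Q_f$ is positive semidefinite on $\ker G_B$. If $\xi^\top Q_f\xi=0$ for some nonzero $\xi\in\ker G_B$, then $y\pm\epsilon\xi\in R(x)$ for small $\epsilon>0$. This contradicts extremality. ∎

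Since $R(x)$ is nonempty and compact and $\Omega$ is convex, Lemma 2 gives the following test.

**(W)** A pair $(x,y)$ is a witness if and only if $(x,y)\in\Omega$, $y\in Y(x)$, and every $B\in\mathcal B$ with $v_B(x)\in Y(x)$ satisfies $z_f(v_B(x))\ge z_f(y)$. In the pessimistic version, equality must also imply $(x,v_B(x))\in\Omega$.

**Lemma 3.** *If a witness exists, then some witness lies in the convex hull of $m_f+1$ rational points of polynomial encoding length.*

*Proof.* Let $(x^\circ,y^\circ)$ be a witness and let $B^\circ$ be the set of rows active at $y^\circ$. Put $\mathcal B^\circ=\{B\in\mathcal B:v_B(x^\circ)\in R(x^\circ)\}$ in the pessimistic version and $\mathcal B^\circ=\emptyset$ in the optimistic one. The polyhedron

$$
\Pi:=\{(x,y)\in\Omega:\ y\in Y(x)\cap S_{B^\circ}(x),\ \ (x,v_B(x))\in\Omega\ \ \forall B\in\mathcal B^\circ\} \tag{2}
$$

contains $(x^\circ,y^\circ)$ and is bounded by A1. Each of its defining inequalities has polynomial encoding length. The same is then true of each vertex, regardless of the number of inequalities [19, Theorem 10.2].

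We claim that every $(x,y)\in\Pi$ with $A_fx=A_fx^\circ$ is a witness. The objects $Y$, $R$, $S_B$ and $v_B$ are the same at $x$ and $x^\circ$. Both $y$ and $y^\circ$ lie in $S_{B^\circ}(x)$, so $z_f(y)=z_f(y^\circ)$ and $y\in R(x)$. The pessimistic requirement follows from Lemma 2 and the last group of constraints in (2). This proves the claim.

Finally, $A_fx^\circ\in\mathbb R^{m_f}$ is a convex combination of the images of the vertices of $\Pi$ under $(x,y)\mapsto A_fx$. By Carathéodory's theorem, $m_f+1$ vertices suffice. The same combination of these vertices is a witness by the claim. ∎

**Theorem 4.** *Under A1, both versions of [BQP] belong to*

(i) *$\exists\mathbb R$, if $n_f$ is fixed;*

(ii) *$\Sigma_2^p$, if $m_f$ is fixed;*

(iii) *NP, if $n_f$ and $m_f$ are fixed;*

(iv) *P, if $n_f$ is fixed and $m_f=1$.*

*Proof.* (i) We have $|\mathcal B|\le(n_f+m_f+1)^{n_f}$, so (W) is a quantifier-free formula of polynomial size.

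(ii) We use the following bound from [2]; see also [14, Section 2]. Consider a satisfiable quantifier-free formula in $k$ real variables whose polynomials have degree at most two and integer coefficients of at most $\ell$ bits. It has a solution $(P_1(\zeta),\dots,P_k(\zeta))$, where $\zeta$ is a real root of $P_0\ne0$. Here the $P_i$ are univariate rational polynomials of degree $2^{O(k)}$ with coefficients of $\ell\,2^{O(k)}$ bits. These bounds do not depend on the number of polynomials in the formula.

Take the points $(x^i,y^i)$ of Lemma 3 and substitute $(x,y)=\sum_i\omega_i(x^i,y^i)$ into (W). The result is a formula of the above kind in $k=m_f+1$ variables $\omega_i$, with polynomial $\ell$.

The existential certificate consists of the points $(x^i,y^i)$, the polynomials $P_i$ and an isolating interval for $\zeta$. The universal quantifier ranges over $B$. For a given $B$, checking (W) amounts to finding the signs of polynomially many univariate polynomials at $\zeta$, which takes polynomial time.

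(iii) Now $|\mathcal B|$ is bounded by a constant, so the certificate from (ii) can be checked deterministically.

(iv) The number of choices of $(B^\circ,\mathcal B^\circ)$ in (2) is bounded by a constant. For each nonempty $\Pi$, compute a minimizer and a maximizer of the scalar $A_fx$ over $\Pi$, and consider the segment joining them. By the claim in the proof of Lemma 3, if a witness exists, then one lies on one of these segments. On a segment, (W) is a univariate formula of polynomial size, which is decided by root isolation. ∎

### 3.2 Hardness Results for a Fixed Number of Follower Variables

We first show that three follower variables can compare arbitrarily many indefinite quadratic expressions. We build a polytope with many vertices close to a saddle surface, each of which can be moved independently.

**Lemma 4.** *Let $\alpha_k,\beta_k,\gamma_k\in[-\frac1{30},\frac1{30}]$ for $k\in[m]$. Let $Y$ be the set of $y\in[\frac12,m+\frac12]\times[0,2]\times[0,(m+1)^2]$ with*

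$$
y_3-2ky_1+k^2-\gamma_k\ \ge\ \tfrac34\bigl(|y_1-k-\alpha_k|+|y_2-1-\beta_k|\bigr)\qquad\forall k\in[m]. \tag{3}
$$

*The minimizers of $z_f(y)=y_3-y_1^2+(y_2-1)^2$ over $Y$ are exactly the points*

$$
v_k=(k+\alpha_k,\ 1+\beta_k,\ k^2+2k\alpha_k+\gamma_k)
$$

*for which $\gamma_k-\alpha_k^2+\beta_k^2$ is smallest.*

*Proof.* Let $\kappa=\frac1{30}$ and write (3) as $\ell_k(y)\ge\frac34\psi_k(y)$. Substitution gives $z_f(v_k)=\gamma_k-\alpha_k^2+\beta_k^2$.

First, every $v_j$ belongs to $Y$. It lies in the box, and $\ell_j(v_j)=\psi_j(v_j)=0$. For $k\ne j$,

$$
\ell_k(v_j)=(j-k)^2+2(j-k)\alpha_j+\gamma_j-\gamma_k\ge(1-4\kappa)|j-k|,\qquad \psi_k(v_j)\le(1+4\kappa)|j-k|,
$$

and $1-4\kappa\ge\frac34(1+4\kappa)$.

Next, take any $y\in Y$. Choose $k\in[m]$ such that $a:=y_1-k$ satisfies $|a|\le\frac12$, and let $b:=y_2-1$. Then

$$
\begin{aligned}
z_f(y)-z_f(v_k)&=\ell_k(y)-(a^2-\alpha_k^2)+(b^2-\beta_k^2)\\
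&\ge\tfrac34\psi_k(y)-(\tfrac12+\kappa)|a-\alpha_k|-2\kappa|b-\beta_k|\ \ge\ \tfrac15\psi_k(y).
\end{aligned}
$$

Thus $z_f(y)\ge z_f(v_k)$. Equality forces $\psi_k(y)=0$, so $y$ and $v_k$ agree in the first two coordinates. Since their objective values agree, so do their third coordinates. ∎

Our reduction starts from the following $\exists\mathbb R$-complete problem [1].

**[ETR-INV]:** Given equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$, is there a solution in $[\frac12,2]^n$?

**Theorem 5.** *Under A1, both versions of [BQP] are $\exists\mathbb R$-complete for every fixed $n_f\ge3$, even without coupling constraints.*

*Proof.* Membership is Theorem 4(i). Given an instance of [ETR-INV] with $n\ge2$, let $T$ be the polytope defined by the bounds and the linear equations. We may assume $T\neq\emptyset$. Let $E$ be the set of pairs in the equations $x_ix_j=1$, and put $g(x)=\sum_{(i,j)\in E}(x_ix_j-1)^2$.

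To treat both versions at once, we make strict and weak inequalities interchangeable by repeated squaring, as in [18]. By [12, Theorem 1] with degree four, $\min_Tg$ is either zero or at least

$$
\bigl(2^{4-n/2}H4^n\bigr)^{-n8^n}.
$$

Here $H$ bounds the coefficients of $g$ and of an integral description of $T$, as well as twice the total number of variables and constraints. Since $H$ is polynomially bounded, we can compute a polynomially bounded $N$ such that $\min_Tg\le|E|\,2^{-2^{N+1}}$ implies $\min_Tg=0$.

The leader chooses $x\in T$ and $e_0,\dots,e_N\in[0,1]$ with $e_0=\frac12$. Consider the functions

$$
e_{i-1}^2-e_i\quad(i\in[N]),\qquad e_N\pm(x_ix_j-1)\quad((i,j)\in E). \tag{4}
$$

If the instance is solvable, then a solution together with $e_i=e_{i-1}^2/2$ makes all functions (4) positive. Conversely, if they are all nonnegative, then $e_N\le2^{-2^N}$ and $g(x)\le|E|e_N^2$, so the instance is solvable.

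Since $x_ix_j=(\frac{x_i+x_j}2)^2-(\frac{x_i-x_j}2)^2$, each function in (4) has the form $\gamma-\alpha^2+\beta^2$. Here $\alpha,\beta,\gamma$ are affine in the leader variables and at most $2$ in absolute value. Replacing them by $\alpha/60$, $\beta/60$ and $\gamma/3600$ preserves the sign. Number the resulting triples $2,\dots,m$, and set $\alpha_1=\beta_1=\gamma_1=0$.

The follower solves the problem of Lemma 4. Each constraint (3) is equivalent to four inequalities that are jointly linear in the leader and follower variables, and A1 holds. The leader minimizes $y_1$, with $\theta=1$.

Among the points $v_k$, only $v_1$ meets this threshold. By Lemma 4, $v_1$ is optimal if and only if all functions (4) are nonnegative. It is the only optimum if and only if they are all positive. In either version, a witness therefore exists exactly when the given instance is solvable. ∎

When the number of constraints is fixed as well, a rectangle is enough for NP-hardness.

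**Theorem 6.** *Let $n_f$ and $m_f$ be fixed and assume A1. Both versions of [BQP] are polynomially solvable if $\min\{n_f,m_f\}=1$. Otherwise they are NP-complete, even without coupling constraints.*

*Proof.* By Theorems 1 and 4, it remains to prove hardness for $n_f=m_f=2$. Like [13], we use Matsui's theorem [17]: given a nonempty rational polytope $T\subseteq\mathbb R^n_+$ and a rational $\theta_0>0$, it is NP-hard to decide whether $\min_Tx_1x_2\le\theta_0$.

This minimum is a rational number of polynomial encoding length [23]. After increasing $\theta_0$ by a sufficiently small number of polynomial encoding length, the answer is unchanged and the minimum differs from $\theta_0$. By rescaling $x_1$, we may assume $\theta_0=1$.

The leader chooses $x\in T$ and minimizes $y_1+y_2$, with $\theta=0$. The follower solves

$$
\min\{-(1-y_1)(1-y_2):\ y\ge0,\ \ y_1\le1+x_1,\ \ y_2\le1+x_2\}.
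$$

Since $1-y_i$ ranges over $[-x_i,1]$, the optimal value is $-\max\{1,x_1x_2\}$. If $x_1x_2<1$, the origin is the only optimum. If $x_1x_2>1$, the origin is not optimal. Hence, in either version, a witness exists if and only if $\min_Tx_1x_2<1$. ∎

### 3.3 Hardness Results for One Follower Constraint

The construction has three parts. Lemma 5 extracts a truth assignment from a scalar, Lemma 6 tests the assignment, and Lemma 7 transmits the scalar through a budget constraint.

Sugishita and Carvalho [22] also extract bits from one leader variable, using many follower constraints. Here the objective function must do this work. Simulating a layered computation by weakly coupled quadratic terms is an idea found in [24] and [7]. We control the feedback between layers by a fixed-point argument, which keeps the data polynomially bounded and the Hessian close to the identity.

Throughout, $D\ge500n$ is an integer, $\delta=1/D$ and $\rho=\delta^{2n}$.

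**Lemma 5.** *One can construct in polynomial time a function $F(z;t)=\frac12z^\top Mz-(a+tb)^\top z$ such that $DM$, $Da$ and $Db$ are integral, $\|M-I\|\le72\delta$, $b\ge0$ and $\|a\|,\|b\|\le30\delta$. Its unique minimizer $z(t)$ over $z\ge0$ has designated coordinates $c,p_1,\dots,p_n,q_1,\dots,q_n$ with the following properties.*

(a) *For every $t\in[0,1]$, we have $\|z(t)\|_\infty\le\frac12$, $|c-\rho|\le\rho/100$, and $\min\{p_i,q_i\}\le\rho/100$ for all $i$.*

(b) *For every $\sigma\in\{0,1\}^n$, there is $t\in[0,1]$ such that $p_i\ge\frac32\rho$ whenever $\sigma_i=1$, and $q_i\ge\frac32\rho$ whenever $\sigma_i=0$.*

*Proof.* *Step 1: a noisy recursion.* Take $2n$ layers, each with registers $c,w,p_1,\dots,p_n,q_1,\dots,q_n$. The value of a register is $[\text{input}+\text{noise}]_+$.

In layer $1$, the inputs are $1$ for $c$, $30t$ for $w$, and $0$ otherwise. In later layers, the input of a register is its value in the preceding layer, with these exceptions:

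$$
\begin{aligned}
&\text{layer }2i:&&p_i\leftarrow w-15c,\qquad q_i\leftarrow15c-w &&(i\le n),\\
&\text{layer }2i+1:&&w\leftarrow30c-3p_i-3q_i &&(i<n).
\end{aligned}
$$

The right-hand sides refer to the preceding layer. The vector $\xi$ of all values satisfies

$$
\xi=[W\xi+a_0+tb_0+e]_+. \tag{5}
$$

Here $a_0$ and $b_0$ are supported on layer $1$. The integer matrix $W$ maps each layer to the next and has absolute row and column sums at most $36$. The noise $e$ ranges over the cube $C=\{e:\|e\|_\infty\le1/(200n)\}$. Evaluating (5) layer by layer gives a continuous function $\xi(t,e)$.

The noise accumulated by copying a register through all layers is at most $0.01$. Hence the value $c^k$ of $c$ in layer $k$ lies in $[0.99,1.01]$, and it does not depend on $t$. For $t\in[0,1]$, it follows that $w\le31$ in every layer and that all values are at most $32$. The inputs of $p_i$ and $q_i$ in layer $2i$ are negatives of each other, so $\min\{p_i,q_i\}\le0.01$ in the last layer.

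*Step 2: steering the recursion.* Fix $\sigma$ and $e$. Call $p_i$ *selected* if $\sigma_i=1$, and $q_i$ selected otherwise. Let $e_i$ be the noise of this register in layer $2i$, and let $e_w^k$ be the noise of $w$ in layer $k$. For $i=n,\dots,1$, define

$$
\mu_n=2,\qquad \mu_i=\tfrac13\bigl(30c^{2i}+e_w^{2i+1}-w_{i+1}\bigr)\ \ (i<n),\qquad w_i=15c^{2i-1}+(2\sigma_i-1)(\mu_i-e_i).
$$

If $w_{i+1}\in[6,24]$, then $\mu_i\in[1.8,8.2]$. If $\mu_i\in[1.8,8.2]$, then $w_i\in[6,24]$. By backward induction these bounds hold for all $i$. Thus $t_\sigma(e):=(w_1-e_w^1)/30$ lies in $[0,1]$, and it is continuous in $e$.

Run the recursion with $t=t_\sigma(e)$, so that $w$ has value $w_1$ in layer $1$. Suppose that $w$ has value $w_i$ in layer $2i-1$. Then in layer $2i$ the selected one of $p_i,q_i$ has value $\mu_i$, and the other has value $0$. For $i<n$, it follows that $w$ has value $w_{i+1}$ in layer $2i+1$. By induction, all selected registers exceed $\frac32$ in the last layer.

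*Step 3: symmetrization.* Set $M=I-\delta(W+W^\top)$, $a=\delta a_0$ and $b=\delta b_0$. Since $\|W\|\le36$, we have $\|M-I\|\le72\delta<\frac12$.

Let $t(\cdot):C\to[0,1]$ be a constant function for (a), and $t_\sigma$ for (b). The continuous map

$$
e\mapsto\delta^2W^\top\xi(t(e),e)
$$

sends $C$ into itself, because $36\cdot32\,\delta^2\le1/(200n)$. By Brouwer's theorem it has a fixed point $e$. Put $t=t(e)$, and obtain $z$ from $\xi(t,e)$ by multiplying layer $k$ by $\delta^k$. Multiplying layer $k$ of (5) by $\delta^k$ gives

$$
z=[\delta Wz+\delta W^\top z+a+tb]_+=[z-\nabla F(z;t)]_+ .
$$

This is the optimality condition on the nonnegative orthant, so $z=z(t)$. We have $\|z\|_\infty\le32\delta\le\frac12$. Designating the registers of the last layer, which is scaled by $\rho$, we obtain (a) from Step 1 and (b) from Step 2. ∎

Let $u$ be a possibly empty vector of further variables, grouped into pairs $(u_i,\bar u_i)$. Let $L_1,\dots,L_J$ be linear forms, each a sum of at most three distinct coordinates of $(z,u)$ minus one other coordinate of $z$. For $v=(z,u,r,s)\ge0$ with $r\in\mathbb R^J$ and $s\in\mathbb R$, define

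$$
\Phi(v;t):=F(z;t)+\sum_iu_i\bar u_i+\tfrac12s^2+\tfrac12\sum_{j=1}^J\bigl(r_j-\delta(L_j+s)\bigr)^2 .
$$

**Lemma 6.** *For every $t\in[0,1]$, the following hold for the minimization of $\Phi(\cdot\,;t)$ over $v\ge0$.*

(a) *There is a minimizer whose coordinates are all at most $2$.*

(b) *Suppose some $u\ge0$ satisfies $u_i\bar u_i=0$ for all $i$ and $L_j(z(t),u)\ge0$ for all $j$. Then every minimizer has $z=z(t)$ and $s=0$.*

(c) *Every minimizer satisfies $L_j\ge-2D^2s$ for all $j$, $\min\{u_i,\bar u_i\}\le s$ for all $i$, and $\|z-z(t)\|\le4s$.*

*Proof.* Let $F^*=F(z(t);t)$. Since $M\succeq\frac12I$, every $v\ge0$ satisfies

$$
\Phi(v;t)\ge F^*+\tfrac14\|z-z(t)\|^2+\tfrac12s^2. \tag{6}
$$

(a) A quadratic function bounded below on a polyhedron attains its minimum there [8]. The point with $z=z(t)$, $u=0$, $s=1$ and $r_j=\delta(L_j+1)\ge0$ has value $F^*+\frac12$. By (6), every minimizer has $s\le1$ and $\|z\|_\infty\le\frac12+\sqrt2<2$.

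Take a minimizer, truncate the coordinates of $u$ at $2$, and reset $r_j=\delta[L_j+s]_+$. Every form containing a truncated coordinate is still nonnegative, so its squared term is zero. No other term increases, and $r_j\le7\delta$.

(b) Taking $z=z(t)$, the given $u$, $s=0$ and $r_j=\delta L_j$ gives the value $F^*$. Now apply (6).

(c) Let $g_j=r_j-\delta(L_j+s)$. The partial derivatives in $r_j$ and $s$ are nonnegative at a minimizer, so

$$
g_j\ge0,\qquad \delta\sum_jg_j\le s.
$$

Hence $L_j+s\ge-Dg_j\ge-D^2s$, which gives the first bound. If $u_i>0$, the derivative in $u_i$ vanishes, so $\bar u_i\le\delta\sum_jg_j\le s$. This gives the second.

Finally, $z$ satisfies the optimality conditions for $F(z;t)+\phi^\top z$ on the orthant, where $\phi=-\delta\sum_jg_j\nabla_zL_j$ and $\|\phi\|\le2s$. Adding the variational inequalities for $z$ and $z(t)$ yields $\frac12\|z-z(t)\|^2\le\|\phi\|\,\|z-z(t)\|$, and the third bound follows. ∎

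Write $\Phi(v;t)=\frac12v^\top Hv-(a+tb)^\top v$ with $v\in\mathbb R^k$, padding $a$ and $b$ with zeros. Let $N=Dk$. The follower's variables are $y=(v,y')$ with $y'\in\mathbb R^{N^2}$, and the leader has one variable $x\in[0,1]$. With $\tau(y):=\mathbf 1^\top y/N-1$, the follower's problem is given by

$$
\begin{aligned}
Y(x)&=\{y\ge0:\ \mathbf 1^\top y\le N(1+x)\},\\
z_f(y)&=\Phi(v;\tau(y))+\tfrac12(\tau(y)-2)^2+\tfrac12\Bigl(\|y'\|^2-\frac{(\mathbf 1^\top y')^2}{N^2}\Bigr).
\end{aligned} \tag{7}
$$

Here $n_l=m_l=m_f=1$, there are no coupling constraints, and A1 holds. If $D$ is polynomially bounded, then the instance has polynomial size, and $N^2Q_f$ and $N^2d_f$ have polynomially bounded integer entries.

**Lemma 7.** *If $x\in[0,1]$ and $(v,y')\in R(x)$, then $v$ minimizes $\Phi(\cdot\,;x)$ over the nonnegative orthant. Moreover, $\|Q_f-I\|\le\|H-I\|+123\delta$.*

*Proof.* Every $y\in Y(x)$ has $\tau(y)\le x\le1$ and $b^\top v\ge0$. The last term of $z_f$ is nonnegative by the Cauchy–Schwarz inequality. Therefore

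$$
z_f(y)\ge\Phi(v;x)+\tfrac12(x-2)^2 .
$$

The minimizer from Lemma 6(a) uses at most $2k\le N$ of the budget. Spreading the rest evenly over $y'$ gives a feasible point of value $\min_{v\ge0}\Phi(v;x)+\frac12(x-2)^2$. This proves the first assertion.

For the second, collecting the quadratic terms gives

$$
y^\top(Q_f-I)y=v^\top(H-I)v-\frac{2(\mathbf 1^\top y)(b^\top v)}N+\frac{(\mathbf 1^\top v)(\mathbf 1^\top y+\mathbf 1^\top y')}{N^2}.
$$

If $\|y\|=1$, then $|\mathbf 1^\top y|\le2N$, $|\mathbf 1^\top y'|\le N$ and $|\mathbf 1^\top v|\le k$. The last two terms are thus at most $120\delta$ and $3\delta$ in absolute value. ∎

**Theorem 7.** *Under A1, both versions of [BQP] with $Q_f\succeq0$ are strongly NP-complete for every fixed $m_f\ge1$. For every fixed rational $\varepsilon\in(0,1)$, this holds even if $n_l=m_l=m_f=1$, there are no coupling constraints, and $\|Q_f-I\|\le\varepsilon$.*

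*Proof.* Membership is Theorem 3(i). Take a 3SAT instance with $n$ variables and $J\ge1$ clauses, and let $D=\max\{500n,\lceil210J/\varepsilon\rceil\}$. We use no variables $u$. Identify the positive and negative literals of variable $i$ with $p_i$ and $q_i$. Let $L_j$ be the sum of the literals of clause $j$, minus $c$. The follower is given by (7), and the leader minimizes $s$, with $\theta=0$.

If the formula is satisfiable, Lemma 5 provides $x$ with $L_j(z(x))\ge1.5\rho-1.01\rho>0$ for all $j$. By Lemmas 7 and 6(b), every optimal response has $s=0$.

Conversely, suppose that an optimal response to some $x$ has $s=0$. Lemmas 7 and 6(c) give $z=z(x)$ and $L_j\ge0$ for all $j$. Every clause then contains a literal of value at least $0.33\rho$. By Lemma 5(a), no two such literals are complementary, so the formula is satisfiable.

It remains to bound the Hessian. Let $\Lambda$ be the matrix whose rows are the forms $L_j+s$, so that $\|\Lambda\|\le\sqrt{5J}\le3J$. Then

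$$
v^\top(H-I)v=z^\top(M-I)z-2\delta\,r^\top\Lambda v+\delta^2\|\Lambda v\|^2 .
$$

Since $J\delta\le1$, we get $\|H-I\|\le72\delta+6J\delta+9J^2\delta^2\le87J\delta$. Lemma 7 yields $\|Q_f-I\|\le210J\delta\le\varepsilon$. ∎

In these instances the follower's response is unique, so the hardness does not come from tie-breaking. The theorem concerns exact solution, since the optimal values that it separates differ by an exponentially small amount.

For the nonconvex case, we use the following $\Sigma_2^p$-complete problem [21].

**[∃∀-SAT]:** Given a 3CNF formula and a number $n$, is there an assignment $\sigma$ of its first $n$ variables that has no satisfying extension?

**Theorem 8.** *Under A1, both versions of [BQP] are $\Sigma_2^p$-complete for every fixed $m_f\ge1$. This holds even if $n_l=m_l=1$, there are no coupling constraints, and all data are polynomially bounded integers.*

*Proof.* Membership is Theorem 4(ii). Let $D=500n$, and introduce a pair $(u_i,\bar u_i)$ for the two literals of each variable of the formula. For each clause, take as a form the sum of its literals minus $c$. Add the forms

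$$
u_i+c-p_i,\qquad \bar u_i+c-q_i\qquad(i\in[n]). \tag{8}
$$

The follower is given by (7), and the leader minimizes $c-40D^2s$, with $\theta=0$. By Lemma 7, parts (b) and (c) of Lemma 6 apply to every optimal response.

Suppose first that every $\sigma$ has a satisfying extension, and fix any $x\in[0,1]$. Set $\sigma_i=1$ if $q_i\le\rho/100$ in $z(x)$. Otherwise set $\sigma_i=0$, in which case $p_i\le\rho/100$. Let $u$ consist of the $0/1$ values of the literals under a satisfying extension of $\sigma$. By Lemma 5(a), all forms are nonnegative at $(z(x),u)$. By Lemma 6(b), every optimal response has $s=0$ and $c>0$. Thus neither version has a witness.

Now suppose that some $\sigma$ has no satisfying extension, and choose $x$ by Lemma 5(b). Assume that an optimal response has $c>40D^2s$. Lemmas 5(a) and 6(c) give $c\le1.01\rho+4s$, so $39D^2s<1.01\rho$. Hence $2D^2s<\rho/10$ and $4s<\rho/100$.

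By Lemma 6(c), this response has $c\in[0.98\rho,1.02\rho]$, all selected registers at least $1.49\rho$, and all forms at least $-\rho/10$. Call a literal *large* if its coordinate in $u$ exceeds $\rho/4$. Then:

- Every clause has a large literal, because its literals sum to at least $0.88\rho$.
- Every literal made true by $\sigma$ is large, because (8) bounds it below by $(1.49-1.02-0.1)\rho$.
- No two complementary literals are both large, because $\min\{u_i,\bar u_i\}\le s<\rho/4$.

Making the large literals true gives a satisfying extension of $\sigma$, a contradiction. Hence every optimal response to $x$ meets the threshold, and both versions have a witness. ∎

## 4 Conclusion

Pessimistic bilevel linear programs become hard at exactly two follower variables. For a convex quadratic follower with a fixed number of constraints, a Hessian given as diagonal plus fixed rank preserves polynomial solvability, whereas good conditioning does not. For a nonconvex follower, the complexity depends on which dimension is fixed. Fixing the number of variables gives $\exists\mathbb R$, fixing the number of constraints gives $\Sigma_2^p$, and fixing both gives NP.

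Two questions are not settled here. First, with a nonconvex follower, $n_f=2$ and unrestricted $m_f$, our results show only that the problem is NP-hard and belongs to $\exists\mathbb R$. Second, our lower bounds carry over to quadratic leader objectives, but the upper bounds are proved only for linear ones.
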